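# Minimax rates for the covariate distribution of censored extremes beyond the sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** A heavy-tailed response is observed under right-censoring, together with random covariates on which its tail index depends. We study the law of the covariates and the excess, given that the response exceeds a level beyond the range of the data, and determine the minimax rate for estimating its integrals. At levels polynomial in the sample size $n$, the power of $n$ is the same as without covariates, in every dimension and for every positive smoothness. Dimension and smoothness enter only through a power of the logarithm. This power jumps at infinitely many critical values, and we identify it exactly between them. Up to logarithms we find the rate at all higher levels, which gives polynomial rates for the limiting covariate distribution. An explicit estimator satisfies a studentized central limit theorem for any censoring proportion below one.

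**MSC classification:** Primary 62G32; secondary 62N02, 62C20.

**Keywords:** extreme values, random covariates, censoring, minimax rates, nonlinear functionals.

## 1. Introduction

An insurer preparing for a claim larger than any on record needs to know which part of the portfolio it will come from. A clinician studying exceptionally long survival asks the same about patient groups. In both cases the largest observations are often censored, and the weight of the tail changes with the covariates. The object of interest is the law $F^t$ of $(X,Y/t)$ given $Y>t$, at a level $t$ that the sample has not reached.

Bladt and Øhlenschlæger [4], building on [5, 16], estimate this law at the sample threshold by extreme Kaplan–Meier integrals over the $k$ largest observations. They point out that the covariate marginal keeps moving as $t$ grows, towards the covariates with the heaviest tails. The movement is slow. If $X$ is uniform on $[0,1]$ and $\mathbb P(Y>y\mid X)=y^{-1-X}$, then $\mathbb E[X\mid Y>t]\sim1/\log t$. The law at the sample threshold then differs by at least a multiple of $1/\log n$ from the law at $t=n^2$, and from the limit $F^\circ$. Accordingly, the central limit theorem of [4] centred at $F^\circ$ is stated for $k=o((\log n)^b)$ with $b<2$. For probabilities of regions it also requires that fewer than half of the extremes are censored.

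One could instead smooth the tail index over the covariates and extrapolate. The exponent in the pointwise rate of such an estimator, however, tends to zero as the dimension grows.

We show that these obstacles can be avoided, and we identify what remains. Let the tail parameters be Hölder of order $s$ on $[0,1]^m$, and let $n^{-1/p}$ be the usual rate of tail estimation without covariates. Outside a discrete set of values of $m/s$, the minimax risk at polynomial levels is, up to constants,
$$
n^{-1/p}(\log t)^{J+d/p},\qquad J=\max\Big\{1,\Big\lfloor\frac m{ps}\Big\rfloor\Big\},\qquad d=\frac m{s\wedge1}.
$$

The reason for this form is as follows. An error $D(x)$ in the exponent multiplies a tail probability by $t^{D(x)}$. Correcting a pilot estimator therefore requires the moments of $D$, and the $j$-th moment is amplified by $(\log t)^j$. These moments can be learned by comparing neighbouring observations, which is sensitive to the dimension. They can also be learned by following each observation across $j+1$ thresholds, which is not. The rate results from the competition between the two methods.

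Several lines of work are related. Optimal rates without covariates go back to Hall and Welsh [9], and extrapolation to Weissman [20]. Conditional tails are estimated parametrically in [19] and by smoothing in [6], with censoring in [15]. The effect of covariate concentration on tail index regression is discussed in [21]. When the tail index is constant, the relative frequency of extremes is estimated in [8], and under censoring in [3]. Closest in spirit to the first-order part of our estimator is [7], where local Hill estimators are averaged to estimate the integral of a tail index varying in time. For large $t$, the covariate marginal of $F^t$ is essentially a low-temperature Gibbs measure; [10] treats such measures when the potential can be evaluated without noise. We know of no earlier minimax result for $F^t$ or $F^\circ$.

The proofs borrow from the theory of integral functionals. Expansion around a pilot and the elbow at $s=m/4$ come from [1, 2]. Truncating products of multiscale estimators is an idea of [11, 13], which we use in the form of Smolyak's rule [14]. Priors with matching moments are used as in [12]. The additional ingredients are the use of several thresholds per observation, and a least favourable family whose Taylor coefficients are hidden below successively higher thresholds.

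Section 2 gives the model and Section 3 the results. Section 4 treats the Burr model, and Section 5 concludes. Appendix A contains preliminary estimates, Appendices B and C the upper and lower bounds, and Appendix D the proofs of the main results.

## 2. Preliminaries

### 2.1. Notation and setting

The covariate $X\in[0,1]^m$ has density $f$, and the response $Y$ is positive. As in [4], the censoring variable $C\in(0,\infty]$ is independent of $(X,Y)$. We observe $n$ independent copies of
$$
X,\qquad Z=\min\{Y,C\},\qquad \Delta=1\{Y\le C\}.
$$
A *test function* is a measurable $\varphi:[0,1]^m\times[1,\infty)\to[-1,1]$ such that each $\varphi(x,\cdot)$ has total variation at most one. The target is
$$
\theta_t(\varphi)=\int\varphi\,dF^t=\mathbb E[\varphi(X,Y/t)\mid Y>t].
$$
The choice $\varphi=1\{x\in R\}$ gives the probability that an event exceeding $t$ comes from the region $R$.

Throughout, $L=\log n$, $\lambda=\log t$, and $n$ is large. The symbols $\lesssim$ and $\asymp$ hide constants depending only on the fixed parameters. The symbol $\lessapprox$ also hides a fixed power of $L$. The letter $c$ denotes a positive constant that may change from line to line.

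### 2.2. Extreme value theory

Fix $0<a<a'$, $\beta>0$, $\eta\ge0$, $s>0$ and $A>1$. In the notation of [4], the function $\alpha$ below is $1/\gamma_F$, and $\eta=1/\gamma_G$.

**Condition 1 (Heterogeneous Hall tails).** For all $x$ and $y\ge1$,
$$
f(x)\,\mathbb P(Y>y\mid X=x)=w(x)\,y^{-\alpha(x)}\{1+r(x,y)\},\qquad |r(x,y)|\le Ay^{-\beta\alpha(x)},
$$
where $a\le\alpha\le a'$ and $A^{-1}\le w\le A$. The function $\bar G(y)=\mathbb P(C>y)$ is continuous, and $A^{-1}\le y^\eta\bar G(y)\le A$ for $y\ge1$.

Let $\underline s$ be the largest integer strictly below $s$. A function belongs to $\mathcal H^s(A)$ if its derivatives of orders $1,\dots,\underline s$ are bounded by $A$, and those of order $\underline s$ are Hölder with exponent $s-\underline s$ and constant $A$.

**Condition 2 (Smoothness).** The functions $\alpha$ and $\log w$ belong to $\mathcal H^s(A)$.

Let $\mathcal P$ be the class of laws satisfying both conditions. The censoring law is unknown, and no smoothness is required of $r$. Put
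$$
p=2+\frac{1+\eta/a}{\beta},\qquad q=\frac ms,\qquad d=\frac m{s\wedge1},\qquad J=\max\{1,\lfloor q/p\rfloor\}.
$$
Without covariates and with $\alpha=a$, a threshold with bias $\delta$ is exceeded by about $n\delta^{p-2}$ observations. Bias and standard deviation thus balance at $\delta=n^{-1/p}$. For $\eta=0$, which includes uncensored data, this is the rate $n^{-\beta/(2\beta+1)}$ of [9].

Write $\alpha_*=\min\alpha$. Since $\alpha$ is Hölder of order $s\wedge1$, we have for $u\ge1$
$$
u^{-d}e^{-u\alpha_*}\lesssim\int e^{-u\alpha(x)}dx\le e^{-u\alpha_*},\qquad \mathbb P(Z>e^u)\asymp e^{-\eta u}\int e^{-u\alpha(x)}dx.\tag{2.1}
$$

## 3. Main results

We consider levels $t\ge n^{1/a}$, at which the expected number of exceedances is bounded throughout $\mathcal P$. The minimax risk is
$$
\mathcal R_n(t)=\sup_\varphi\ \inf_{\hat\theta}\ \sup_{\mathcal P}\ \mathbb E|\hat\theta-\theta_t(\varphi)|.
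$$
All lower bounds hold already for the indicator of the half-cube $R_0=\{x:x_1\le1/2\}$, with $f$ and $\bar G$ known.

### 3.1. Minimax rates

**Theorem 1 (Exact rate).** *Suppose that $q/p\notin\{2,3,\dots\}$. There is $\varepsilon>0$ such that, uniformly for $a^{-1}\log n\le\log t\le n^\varepsilon$,*
$$
\mathcal R_n(t)\asymp n^{-1/p}(\log t)^{J+d/p}.
$$
*The upper bound also holds for the excluded values of $q/p$.*

The factor $(\log t)^{d/p}$ arises because the catastrophic covariates may occupy a volume as small as $(\log t)^{-d}$. The integer $J$ is the number of moments of the pilot error that neighbouring observations cannot help to estimate. It jumps at $s=m/(2p),\,m/(3p),\dots$. In the formal limit $p=2$, the first of these values is the classical $m/4$.

To describe all levels, put
$$
v=\max\{\lambda^{-d},\,n^{-q/(p+q)}\},\qquad p_j=p+q-\frac qj,\qquad e_j=(n^jv)^{-1/p_j},
$$
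and
$$
r_n(t)=\min\Big\{1,\ \max_{1\le j\le J}\lambda^j\min(e_1,e_j)\Big\}.
$$

**Theorem 2 (All levels).** *For all values of the parameters, uniformly in $t\ge n^{1/a}$,*
$$
r_n(t)\lessapprox\mathcal R_n(t)\lessapprox r_n(t).
$$

For $s\le1$ and non-integer $q/p>2$, the maximum is attained, as $t$ increases, successively by
$$
\lambda^Je_1,\quad\lambda^Je_J,\quad\lambda^{J-1}e_1,\quad\lambda^{J-1}e_{J-1},\quad\dots,\quad\lambda^2e_1,\quad\lambda^2e_2 .
$$
For all parameters, $r_n(t)$ reaches one at $\log t=n^{1/(p+q)}$.

### 3.2. The limit distribution

Access to exponentially large levels allows us to estimate the target of [4] at a polynomial rate. For $0<\kappa\le1$, consider the laws in $\mathcal P$ for which $\theta_\infty(\varphi)=\lim_{t\to\infty}\theta_t(\varphi)$ exists and
$$
|\theta_t(\varphi)-\theta_\infty(\varphi)|\le A(\log t)^{-\kappa},\qquad t>1.\tag{3.1}
$$
Let $\mathcal R_n^\circ$ be the minimax risk for $\theta_\infty(\varphi)$ over these laws, maximized over $\varphi$.

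**Theorem 3 (Limit distribution).** *For all values of the parameters,*
$$
\mathcal R_n^\circ\lessapprox\inf_{t\ge n^{1/a}}\{(\log t)^{-\kappa}+r_n(t)\}\le n^{-c}.
$$
*If $s\le1$ and $q<2p$, then $\mathcal R_n^\circ\asymp n^{-\kappa/(p(1+\kappa)+q)}$.*

### 3.3. Central limit theorem

A simple estimator comes arbitrarily close to the exponent $1/p$. Split the sample into two halves. From the first, compute the Kaplan–Meier estimator $\bar G_n$ of $\bar G$, the histogram estimator $\tilde\alpha$ of Appendix A, and the $k$-th largest observation $y_0$.

Let $\Lambda=\log(t/y_0)$ and $M_n=\lceil\log\log n\rceil$. Let $\ell_0,\dots,\ell_{M_n}$ be the Lagrange polynomials with nodes $0,\dots,M_n$. Give each observation in the second half the weight
$$
W_i=\sum_{l=0}^{M_n}\ell_l(\Lambda)\Big(\frac t{e^ly_0}\Big)^{-\tilde\alpha(X_i)}\frac{1\{Z_i>e^ly_0\}}{\bar G_n(e^ly_0)}.
$$
Each summand is a Weissman extrapolation from its own threshold, and the Lagrange coefficients cancel the error of $\tilde\alpha$. For a region $R$, put
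$$
\hat\theta=\frac{\sum_iW_i1\{X_i\in R\}}{\sum_iW_i},\qquad
\hat\sigma^2=\frac{\sum_iW_i^2(1\{X_i\in R\}-\hat\theta)^2}{(\sum_iW_i)^2}.
$$

**Theorem 4 (Central limit theorem).** *Assume Condition 1 and that $\alpha\in\mathcal H^s(A)$ for some $s>0$. Let $\theta=\mathbb P(X\in R\mid Y>t)$, and suppose that for a fixed $\varepsilon>0$,*
$$
n^{1/a}\le t\le n^{1/\varepsilon},\qquad k\le n^{2/p-\varepsilon},\qquad \sqrt k\,\theta(1-\theta)\ge n^\varepsilon .
$$
*Then $(\hat\theta-\theta)/\hat\sigma\xrightarrow{d}\mathcal N(0,1)$. With probability tending to one, $\hat\sigma\le k^{-1/2}n^{o(1)}$.*

The estimator does not use $s$. The theorem requires no smoothness of $w$, and it allows any value of the censoring proportion $\eta/(\alpha_*+\eta)$.

### 3.4. The role of independent censoring

The dimension-free exponent is lost when the censoring tail depends on the covariates.

**Proposition 5 (Covariate-dependent censoring).** *Let $\eta>0$, $q>2p$, and let $t\ge n^{1/a}$ be a fixed power of $n$. Enlarge $\mathcal P$ by allowing $Y$ and $C$ to be conditionally independent given $X$, with*
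$$
\mathbb P(C>y\mid X=x)=w_C(x)y^{-\eta_C(x)}\{1+r_C(x,y)\},\qquad|r_C(x,y)|\le Ay^{-\beta a}.
$$
*Here $\eta/2\le\eta_C\le\eta$, $A^{-1}\le w_C\le A$ and $\eta_C,\log w_C\in\mathcal H^s(A)$. Then the minimax risk is $\gtrapprox n^{-4/(2p+q)}$, which is polynomially larger than $n^{-1/p}$.*

## 4. Applications

The response in the simulations of [4] has the Burr tail $\mathbb P(Y>y\mid X=x)=1/(1+y^{\alpha(x)})$. This is of the form in Condition 1 with $w=f$ and $\beta=1$. Take $X$ uniform, $\alpha$ Lipschitz, and independent Pareto censoring.

Without censoring, $p=3$. The rate in Theorem 1 is $n^{-1/3}(\log t)^{J+m/3}$, with $J=1$ for $m\le5$, $J=2$ for $m=7,8$, and $J=3$ for $m=10,11$. By comparison, pointwise smoothing gives $n^{-1/(3+m)}$ up to logarithms. If $\eta=a$, so that up to half of the extremes are censored, then $p=4$.

Suppose that $\alpha$ is smooth and attains its minimum at finitely many nondegenerate interior points, none on the boundary of $R$. Laplace's method then gives (3.1) with $\kappa=1$ and a suitable $A$. For one covariate, Theorem 3 estimates the limiting probability of $R$ at rate $n^{-1/(2p+1)}$.

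## 5. Conclusion and outlook

The covariate distribution of events beyond the sample can be estimated with the exponent of univariate extreme value theory. Heterogeneity costs an explicit power of $\log t$, provided the censoring does not depend on the covariates.

Some cases are not settled. We have not determined the logarithmic factors in Theorem 2, or at the critical values excluded from Theorem 1. Optimality in Theorem 3 is proved only for $s\le1$ and $q<2p$. The rate-optimal estimator uses the parameters of the class, so adaptation is open. Finally, the logarithmic factors can be large at realistic sample sizes, and the choice of $k$ and $M_n$ calls for a numerical study.

## Appendix A. Preliminary estimators

Both estimators in this appendix use the first half of the sample. Any estimator is given an arbitrary admissible value where its formula is undefined. Put
$$
\Xi(y)=\sup_{y'\le y}\big|\bar G(y')/\bar G_n(y')-1\big|.
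$$

**Lemma 6 (Relative error of the product-limit estimator).** *Suppose that $k=n\mathbb P(Z>y)\ge n^c$. There is an event $E$ of probability $1-O(n^{-2})$ on which $\Xi(y)\lesssim Lk^{-1/2}$, and $\mathbb E[\Xi(y);E]\lesssim k^{-1/2}$.*

*Proof.* Divide $(0,y]$ into $O(L)$ intervals on each of which $\mathbb P(Z\ge y')$ varies by at most a factor two. By Chernoff's bound, with probability $1-O(n^{-2})$ the number at risk is at least $n\mathbb P(Z\ge y')/8$ for all $y'\le y$.

Restrict the Nelson–Aalen martingale of the censoring variable to the predictable set where this inequality holds. Its jumps are at most $8/k$, and its predictable variation is at most
$$
\frac8{n\mathbb P(Y>y)}\int_0^y\frac{-d\bar G}{\bar G^2}\le\frac8k.
$$
A martingale starting at zero, with jumps at most $h$ and predictable variation at most $V$, exceeds $x$ in absolute value with probability at most $2\exp\{-x^2/(2V+2hx)\}$; see [18]. Hence its supremum exceeds $xk^{-1/2}$ with probability at most $2e^{-cx^2}$, for $1\le x\le L$.

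The Nelson–Aalen estimator differs from $-\log\bar G_n$ by at most $\sum_{i\ge k/8}i^{-2}\lesssim1/k$. Taking $x=L$ gives $E$, and integrating the tail bound gives the expectation. ∎

Let $y_1=n^{1/(2(m+a'+\eta))}$, and divide $[0,1]^m$ into cubes of side $1/\lceil y_1\rceil$. With $N_Q(y)=\#\{i:X_i\in Q,\ Z_i>y\}$, define on each cube $Q$
$$
\tilde\alpha=\log\frac{N_Q(y_1)/\bar G_n(y_1)}{N_Q(ey_1)/\bar G_n(ey_1)},
$$
truncated to $[a,a']$.

**Lemma 7 (Crude pilot).** *Under Condition 1, if $\alpha\in\mathcal H^s(A)$, then $\|\tilde\alpha-\alpha\|_\infty\le n^{-c}$ with probability $1-O(n^{-1})$.*

*Proof.* Each count has mean $\gtrsim n^{1/2}$. By Chernoff's bound and Lemma 6, all counts and both values of $\bar G_n$ have relative error $O(n^{-c})$ with the stated probability. Thus, before truncation, $e^{-\tilde\alpha}$ equals
$$
\{1+O(n^{-c})\}\,\frac{\int_Qwy_1^{-\alpha}e^{-\alpha}}{\int_Qwy_1^{-\alpha}}.
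$$
The ratio is a weighted mean of $e^{-\alpha}$ over $Q$, and $\alpha$ oscillates by $O(n^{-c})$ on $Q$. ∎

## Appendix B. Upper bounds

Put
$$
\delta_0=n^{-1/(p+q)},\qquad z=\lambda\delta_0,\qquad B=v/\delta_0^q\ge1,\qquad M=J+1.
$$
Then $M>q/p$, and
$$
e_j=\delta_0^jB^{-1/p_j},\qquad n^{-1/p}\le e_1\le\delta_0,\qquad v\lesssim L^{-d}.\tag{B.1}
$$
If $B>1$, then $v=\lambda^{-d}\le\lambda^{-q}$, so $B\le z^{-q}$ and $z<1$. In this case
$$
\lambda e_{j+1}\le e_j\quad(j\ge2),\qquad \lambda^Me_M+z^{M+1}\lesssim z^c\,\lambda e_1.\tag{B.2}
$$
The first inequality follows from $1/p_j-1/p_{j+1}\le1/\{qj(j-1)\}$. For the second, use $\lambda e_1\ge z^{1+q/p}$ and
$$
q\Big(\frac1p-\frac1{p_M}\Big)=\frac{(M-1)q^2}{p\{(p+q)M-q\}}<M-1 .
$$

**Proposition 8 (Upper bound).** *We always have $\mathcal R_n(t)\lessapprox\min(1,z)$. There is a constant $b$ such that, if $B>1$ and $z\le L^{-b}$,*
$$
\mathcal R_n(t)\lesssim\lambda e_1+\sum_{j=2}^J\lambda^j\min(e_1,L^be_j).
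$$

The proof occupies the rest of this appendix. The final estimator is truncated to $[-1,1]$, so events of probability $O(1/n)$ may be ignored. In particular, we may draw from the second half of the data $M+1$ independent Poisson samples, each of mean size $n'=n/(4M+4)$.

### B.1. Local estimators

Write $g(x,u)=w(x)e^{-\alpha(x)u}$. For $e_1\le\delta\le\delta_0$, define the threshold
$$
u_\delta(x)=\Big\lceil\frac{\log(1/\delta)}{\beta\tilde\alpha(x)}\Big\rceil\lesssim L.
$$
On the event of Lemma 7, for $u_\delta(x)\le u\le u_\delta(x)+M$,
$$
|r(x,e^u)|\lesssim\delta,\qquad g(x,u)\bar G(e^u)\gtrsim\delta^{p-2}.\tag{B.3}
$$
All these $u$ are at most $\log y^*$, where $\log y^*=\log(1/e_1)/(\beta\alpha_*)+M+2$. By (2.1) and (B.1),
$$
n\mathbb P(Z>y^*)\gtrsim nL^{-d}e_1^{p-2}\gtrsim nv\,e_1^{p-2}=e_1^{-2}.
$$
On the event of Lemma 6, the variable $\Xi=\Xi(y^*)$ is therefore $\lessapprox e_1$ and has mean $\lesssim e_1$. From now on we condition on a first half for which both events occur.

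Partition $[0,1]^m$ into equal cubes of side $\asymp\delta^{1/s}$. Let $K_\delta$ be the kernel of the orthogonal projection onto piecewise polynomials of degree at most $\underline s$. It is $O(\delta^{-q})$, and it vanishes unless both arguments lie in the same cube. From any one Poisson sample, form
$$
\hat g_\delta(x,u)=\frac1{n'\bar G_n(e^u)}\sum_iK_\delta(x,X_i)1\{Z_i>e^u\}.
$$
On the cube containing $x$, the function $g(\cdot,u)/g(x,u)$ is $1+o(1)$ and has Hölder constant $\lessapprox1$. Together with (B.3), this gives, for the same range of $u$,
$$
\Big|\frac{\mathbb E\hat g_\delta(x,u)}{g(x,u)}-1\Big|\lessapprox\delta,\qquad
\operatorname{Var}\frac{\hat g_\delta(x,u)}{g(x,u)}\lesssim\frac{\delta^{2-p-q}}n.\tag{B.4}
$$

Use the first Poisson sample, with $\delta=\delta_0$ and $u=u_{\delta_0}(x)$, to define
$$
\hat\alpha(x)=\log\frac{\hat g_{\delta_0}(x,u)}{\hat g_{\delta_0}(x,u+1)},\qquad \hat w(x)=\hat g_{\delta_0}(x,u)e^{\hat\alpha(x)u}.
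$$
After division by $g$, both the summands and the variance of $\hat g_{\delta_0}$ are $O(\delta_0^2)$. Only polynomially many cubes, polynomial coefficients and integer thresholds occur. Bernstein's inequality and a union bound give, with probability $1-O(1/n)$,
$$
\|\hat\alpha-\alpha\|_\infty+\|\log(\hat w/w)\|_\infty\lessapprox\delta_0.\tag{B.5}
$$
We also condition on this sample and assume (B.5).

### B.2. Expansion of the target

Let $S(\varphi)=\mathbb E[\varphi(X,Y/t);Y>t]$ and $S=S(1)$. Put $\Phi(x,\alpha)=\int_1^\infty\varphi(x,y)\alpha y^{-\alpha-1}dy$. Integration by parts and Condition 1 give
$$
S(\varphi)=\int g(x,\lambda)\Phi(x,\alpha(x))\,dx+O(St^{-\beta a}),
$$
and $t^{-\beta a}\le n^{-\beta}\le e_1$. The truncated ratio of estimators of $S(\varphi)$ and $S$ has error
$$
\lesssim S^{-1}\big\{|\hat S(\varphi)-S(\varphi)|+|\hat S(1)-S|\big\}.
$$
It therefore suffices to estimate $S(\varphi)$. Substituting $\hat\alpha$ and $\hat w$ proves the first claim of Proposition 8.

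Now let $B>1$ and $z\le L^{-b}$ with $b$ large. Define
$$
\omega=\hat w\,t^{-\hat\alpha},\qquad V=w/\hat w,\qquad D=e^{\hat\alpha-\alpha}-1,\qquad u_*=u_{e_1},
$$
and
$$
\Gamma_x(u)=g(x,u)\,e^{\hat\alpha(x)u}/\hat w(x)=V(1+D)^u .
$$
By (B.5), $\omega\asymp g(\cdot,\lambda)$. By (2.1),
$$
\int\omega\asymp S,\qquad\int\omega^2\lesssim S^2/v.\tag{B.6}
$$
The function $D\mapsto(1+D)^{\lambda-u_*}\Phi(x,\hat\alpha-\log(1+D))$ is analytic and uniformly bounded on the complex disc $|D|\le1/\lambda$. Its Taylor coefficients are thus $\lambda^jh_j(x)$, with $h_j$ known and bounded. Consequently
$$
\Big|S(\varphi)-\sum_{j=0}^M\lambda^jT_j\Big|\lesssim S\,(e_1+L^{O(1)}z^{M+1}),\qquad T_j=\int\omega h_j\,V(1+D)^{u_*}D^j.\tag{B.7}
$$
We give two estimators of $T_j$.

### B.3. One observation across several thresholds

The quantity $V(1+D)^{u_*}D^j$ is the $j$-th forward difference of $\Gamma_x$ at $u_*$. Using a new Poisson sample, put
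$$
\hat T_j=\frac1{n'}\sum_ih_j\,t^{-\hat\alpha}\sum_{l=0}^j(-1)^{j-l}\binom jl\,e^{\hat\alpha(u_*+l)}\,\frac{1\{Z_i>e^{u_*+l}\}}{\bar G_n(e^{u_*+l})},
$$
where $h_j$, $\hat\alpha$ and $u_*$ are evaluated at $X_i$. By (B.3) and (B.6), the bias is $\lesssim S(e_1+\Xi)$ and the variance is
$$
\lesssim n^{-1}e_1^{2-p}\int\omega^2\lesssim S^2e_1^2 .
$$
After averaging over $\Xi$, the mean absolute error is $\lesssim Se_1$, with no logarithmic loss.

### B.4. Neighbouring observations

Let $j\ge2$. We construct an estimator of $T_j$ with mean absolute error $\lessapprox S(e_j+\delta_0^{M+1})$.

Consider the two functions
$$
V-1=\Gamma_x(0)-1,\qquad VD=\Gamma_x(1)-\Gamma_x(0).
$$
Both are $\lessapprox\delta_0$ in absolute value. As a function of these two variables, $V(1+D)^{u_*}D^j$ is analytic and bounded on a polydisc of radius $c/L$, and vanishes to order $j$ at the origin. Up to an error $\lessapprox\delta_0^{M+1}$, it is a sum of monomials of degrees $i=j,\dots,M$ with known coefficients $\lessapprox1$.

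By (B.2), $e_i\le e_j$ for these degrees. It therefore suffices to estimate
$$
T=\int\omega h\,\zeta_1\cdots\zeta_i
$$
with error $\lessapprox Se_i$, where $h$ is known and bounded, and each $\zeta_k$ is $V-1$ or $VD$.

Let $\bar l=\lfloor p_i^{-1}\log_2B\rfloor$ and $\delta_l=2^{-l}\delta_0$ for $0\le l\le\bar l$. Then $\delta_l\ge e_1$. The factor $\zeta_k$ is estimated from its own Poisson sample, as follows. Estimate $\Gamma_x$ at the nodes $u_{\delta_l}(x),\dots,u_{\delta_l}(x)+M$ by means of $\hat g_{\delta_l}$, and evaluate the interpolating polynomial at $0$ and $1$. Call the resulting estimator $\hat\zeta_{k,l}(x)$.

The interpolation weights are $\lessapprox1$. The interpolation error for the true $\Gamma_x$ is $\lessapprox\delta_0^{M+1}\le n^{-1/p}\le\delta_l$. By (B.4), $\hat\zeta_{k,l}$ has bias $\lessapprox\delta_l$.

Put $\xi_{k,0}=\hat\zeta_{k,0}$ and $\xi_{k,l}=\hat\zeta_{k,l}-\hat\zeta_{k,l-1}$ for $l\ge1$. Then
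$$
|\mathbb E\xi_{k,l}(x)|\lessapprox\delta_02^{-l},\qquad\operatorname{Var}\xi_{k,l}(x)\lessapprox\delta_0^2\,2^{(p+q-2)l}.\tag{B.8}
$$
Moreover, $\xi_{k,l}(x)$ and $\xi_{k,l}(x')$ are independent unless $|x-x'|\lesssim\delta_l^{1/s}$. Define
$$
\hat T=\sum_{l_1+\dots+l_i\le\bar l}\ \int\omega h\prod_{k=1}^i\xi_{k,l_k}.
$$

*Bias.* Write $\zeta_k$ as $\sum_{l\le\bar l}\mathbb E\xi_{k,l}$ plus a remainder, to which we give the index $\bar l+1$. The remainder also obeys the first bound in (B.8). In the expansion of $\prod_k\zeta_k$, the estimator omits $O(L^i)$ terms, each with index sum above $\bar l$. The bias is thus $\lessapprox S\delta_0^i2^{-\bar l}\asymp Se_i$.

*Variance.* Fix $l_1,\dots,l_i$. By independence of the samples, the covariance of the products at $x$ and $x'$ equals
$$
\sum_{\emptyset\ne E\subseteq\{1,\dots,i\}}\ \prod_{k\in E}\operatorname{Cov}\big(\xi_{k,l_k}(x),\xi_{k,l_k}(x')\big)\prod_{k\notin E}\mathbb E\xi_{k,l_k}(x)\,\mathbb E\xi_{k,l_k}(x').
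$$
Let $l_E=\sum_{k\in E}l_k\le\bar l$. The term indexed by $E$ is $\lessapprox\delta_0^{2i}2^{(p+q-2)l_E}$ in absolute value. Some $k\in E$ has $l_k\ge l_E/i$, so the term vanishes unless $x'-x$ lies in a ball of volume $\lesssim\delta_0^q2^{-ql_E/i}$. By (B.6), its contribution to the variance is
$$
\lessapprox\frac{S^2}v\,\delta_0^{2i+q}\,2^{(p_i-2)l_E}\le S^2\delta_0^{2i}B^{-2/p_i}=S^2e_i^2.
$$
There are $O(L^i)$ summands in $\hat T$, so $\mathbb E|\hat T-T|\lessapprox Se_i$.

### B.5. Completion of the proof

In (B.7), estimate $T_0$ and $T_1$ as in Section B.3. For $2\le j\le M$, use Section B.4 when $L^{b'}e_j<e_1$ and Section B.3 otherwise, where $L^{b'}$ bounds the logarithmic losses above. The mean absolute error, divided by $S$, is
$$
\lesssim\lambda e_1+\sum_{j=2}^M\lambda^j\min(e_1,L^{b'}e_j)+L^{b'}z^{M+1}.
$$
The constant $b'$ does not depend on $b$. For $b$ large, (B.2) shows that the term $j=M$ and the last term are $\lesssim\lambda e_1$. This proves Proposition 8. ∎

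## Appendix C. Lower bounds

We use the method of two fuzzy hypotheses [17, Theorem 2.15] in the following form. Suppose that two priors give mixture laws with $\chi^2$-divergence at most $1/4$. Suppose also that, with prior probabilities at least $7/8$, they place the target on opposite sides of an interval. Then the minimax risk is at least an absolute constant times the length of that interval.

We may give the statistician a Poisson sample of mean size $2n$, since it contains $n$ observations except with exponentially small probability.

Take $f=1$, $\bar G(y)=y^{-\eta}$ for $y\ge1$, and $\varphi=1\{x\in R_0\}$. Let $\sigma=x_1+\dots+x_m$. Choose a smooth $\Psi$ on $[0,m]$ that is symmetric about $m/2$, positive in the interior, and equal to $\sigma$ for $\sigma\le1/4$. Put
$$
\alpha_0(x)=a+c_0\Psi(\sigma)^{s\wedge1},
$$
with $c_0$ so small that $\alpha_0\in\mathcal H^s(A/2)$ and $\alpha_0<a'$. Write
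$$
I=t^a\,\mathbb P(Y>t,X\in R_0),\qquad I'=t^a\,\mathbb P(Y>t,X\notin R_0),\qquad\theta_t=\frac I{I+I'}.
$$
When $Y$ is conditionally Pareto with exponent $\alpha_0$, we have $I=I'\asymp\lambda^{-d}$. All perturbations will lie in $R_0$, so $I'$ stays fixed.

### C.1. A family hidden below successive thresholds

Fix $j\ge1$, a small constant $\tau>0$, and $\delta$ with $\log(1/\delta)\asymp L$. Define $u_1<\dots<u_j$ by
$$
e^{-\beta au_i}=(\delta L)^i\quad(i<j),\qquad e^{-\beta au_j}=\delta^j.
$$
For $0\le\zeta\le\tau\delta$ and $u\ge0$, let
$$
\mathbb P_\zeta(\log Y>u\mid X=x)=e^{-\alpha_0(x)u}\Big\{1+\sum_{i=1}^jH_i(u)\Big\},\tag{C.1}
$$
where
$$
H_i(u)=\frac{\{\zeta(u_j-u)\}^i}{i!}\min\{1,(u-u_i)_+\}\quad(i<j),\qquad
H_j(u)=1\{u>u_j\}\sum_{i\ge j}\frac{\{\zeta(u_j-u)\}^i}{i!}.
$$

**Lemma 9 (Least favourable family).** *Suppose that $\alpha_0(x)-a\lesssim1/L$. For small $\tau$, (C.1) is a survival function satisfying Condition 1 with $\alpha=\alpha_0+\zeta$ and $w=e^{\zeta u_j}$, and its remainder vanishes for $u\ge u_j$.*

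*The likelihood ratio of $(Z,\Delta)$ with respect to $\zeta=0$ is $1+\psi_1+\dots+\psi_j$. For $i<j$, the term $\psi_i$ is proportional to $\zeta^i$, and*
$$
\mathbb E_0\psi_i^2\lesssim(\delta L)^{ip}\quad(i<j),\qquad\mathbb E_0\psi_j^2\lesssim\tau^2\delta^{jp}.
$$

*Proof.* For $u\ge u_j$, the braces in (C.1) equal $e^{\zeta(u_j-u)}$. For $u\le u_j$, each $H_i$ and its derivative are $O(\delta L)=o(1)$. Hence (C.1) is continuous and decreasing, and it starts at one.

For $u\le u_j$, the braces differ from $e^{\zeta(u_j-u)}$ by
$$
\lesssim\tau\sum_{i<j}(\delta L)^i1\{u\le u_i+1\}+\tau\delta^j(u_j-u)^j\lesssim\tau e^{-\beta au}.
$$
Since $(\alpha-a)u_j\lesssim1$, Condition 1 follows for small $\tau$.

The likelihood ratio has the stated form with $\psi_i=H_i-\Delta H_i'/\alpha_0$, evaluated at $u=\log Z$. We have
$$
|\psi_i|\lesssim(\delta L)^i(1+u-u_i)^i1\{u>u_i\}\quad(i<j),\qquad
|\psi_j|\lesssim\tau\delta^j(1+u-u_j)^j1\{u>u_j\}.
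$$
Under $\zeta=0$, the variable $\log Z$ is exponential with rate at least $a+\eta=\beta a(p-2)$. Integration gives the moment bounds. ∎

### C.2. The bounds

**Proposition 10 (Lower bound).**

*(i) We always have $\mathcal R_n(t)\gtrsim\min\{1,\ \lambda e_1,\ \lambda v^{1/q}/L\}$.*

*(ii) For each $j\ge2$ there is a constant $b$ with the following property. Let $\epsilon=\min(e_1,L^{-b}e_j)$. If $B>1$ and $\lambda^j\epsilon\ge\lambda e_1$, then $\mathcal R_n(t)\gtrsim\lambda^j\epsilon$.*

*Proof.* In (i), take $j=1$ and $\delta=\min(e_1,v^{1/q}/L)$, which is at least $e_1/L$. In (ii), take $\delta=\epsilon^{1/j}$. In both cases $\log(1/\delta)\asymp L$ and
$$
u_j\le\frac L{p\beta a}+O(\log\lambda).
$$
Since $p\beta>1$ and $\lambda\ge L/a$, this gives $\lambda-u_j\asymp\lambda$. We perturb only inside $[0,2v^{1/m}]^m$, where $\alpha_0-a\lesssim v^{1/d}\lesssim1/L$, so Lemma 9 applies.

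*(i)* Let $\zeta(x)=\tau\delta\rho(x)$. Here $\rho$ is a smooth bump with values in $[0,1]$, rescaled to equal one on $[0,v^{1/m}]^m$ and to vanish outside $[0,2v^{1/m}]^m$. Since $\delta L\le v^{s/m}$, Condition 2 holds for small $\tau$.

The $\chi^2$-divergence from the unperturbed Poisson sample is at most $\exp\{O(\tau^2nv\delta^p)\}-1$, which is below $1/4$ for small $\tau$. The cube $[0,v^{1/m}]^m$ carries at least a fixed fraction of $I$. On it, $\mathbb P(Y>t\mid X)$ is multiplied by $e^{-\tau\delta(\lambda-u_1)}$, and nowhere is it increased. Thus $\theta_t$ changes by $\gtrsim\min(1,\lambda\delta)$.

*(ii)* By (B.1), $\delta\le\delta_0L^{-b/j}$. For $b>j$ we get $\delta L=o(\delta_0)$ and $\lambda\delta=o(1)$. Place $K\asymp v(\delta L)^{-q}$ disjoint cubes of side $(\delta L)^{1/s}$ in $[0,v^{1/m}]^m$. On each, put $\zeta=\tau\delta\xi\rho$, where $\rho$ is a rescaled smooth bump supported inside that cube and $\xi\in[0,1]$. Condition 2 again holds.

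The amplitudes $\xi$ are independent across cubes, with common law
$$
\nu_+=\tfrac12\mathsf D_0+2^{-j}\sum_{i\text{ even}}\binom ji\mathsf D_{i/j}
\qquad\text{or}\qquad
\nu_-=\tfrac12\mathsf D_0+2^{-j}\sum_{i\text{ odd}}\binom ji\mathsf D_{i/j},
$$
where $\mathsf D_y$ is the point mass at $y$. The difference $\nu=\nu_+-\nu_-$ annihilates polynomials of degree below $j$.

*Divergence.* A cube receives on average $N=2n(\delta L)^q$ observations. Let $\psi^\xi=\sum_i\psi_i$. Norms and inner products refer to the unperturbed law of one observation in the cube.

The product of the Poisson likelihood ratios for $\xi$ and $\xi'$ has null expectation $\exp(N\langle\psi^\xi,\psi^{\xi'}\rangle)$. The atom at zero makes each mixture likelihood ratio at least $1/2$. The divergence for one cube therefore satisfies
$$
\chi^2\le2\sum_{r\ge1}\frac{N^r}{r!}\Big\|\int(\psi^\xi)^{\otimes r}\,\nu(d\xi)\Big\|^2.
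$$
Expand the tensor power into the $j^r$ terms $\psi_{i_1}\otimes\dots\otimes\psi_{i_r}$. Those with $i_1+\dots+i_r<j$ integrate to zero. By Lemma 9, the squared norm is $\lesssim\tau^2\delta^{jp}$ for $r=1$. For $r\ge2$ it is at most $e^{O(r)}(\delta L)^{p\max(j,r)}$. As $N(\delta L)^p\le2$, we obtain
$$
K\chi^2\lesssim\tau^2nv\,\epsilon^p+K(N^2+N^j)(\delta L)^{jp}.\tag{C.2}
$$
The first term is at most $\tau^2$. For the second,
$$
KN(\delta L)^{jp}\lessapprox(\epsilon/e_1)^p\le1,\qquad KN^j(\delta L)^{jp}\lessapprox(\epsilon/e_j)^{p_j}\le L^{-bp_j},
$$
and the hidden powers of $L$ do not depend on $b$. Since $N^2=N^{(j-2)/(j-1)}(N^j)^{1/(j-1)}$, the second term in (C.2) tends to zero for $b$ large. The total divergence, at most $e^{K\chi^2}-1$, is then below $1/4$ for small $\tau$.

*Separation.* The perturbation multiplies $\mathbb P(Y>t\mid X)$ by $e^{-y\xi}$, where $y=\tau\delta\rho(\lambda-u_j)=o(1)$. Also,
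$$
\int e^{-y\xi}\,\nu(d\xi)=2^{-j}(1-e^{-y/j})^j\asymp y^j.
$$
Since $v=\lambda^{-d}$, we have $t^{a-\alpha_0}\asymp1$ on the cubes. The two prior means of $I$ thus differ by $\asymp v\lambda^j\epsilon$.

Under either prior, the standard deviation of $I$ is
$$
\lesssim v\lambda\delta K^{-1/2}\lesssim v\lambda\delta B^{-1/2}=o(v\lambda e_1)=o(v\lambda^j\epsilon).
$$
All configurations have $I\asymp I'\asymp v$. By Chebyshev's inequality, the two priors separate $\theta_t$ by $\gtrsim\lambda^j\epsilon$. ∎

## Appendix D. Proof of main results

### D.1. Proof of Theorem 1 (exact rate)

For small $\varepsilon$, both $z$ and $1/B$ are at most $n^{-c}$, and $e_1=n^{-1/p}\lambda^{d/p}$. Proposition 8 gives $\mathcal R_n(t)\lesssim\lambda^Je_1$.

If $J=1$, Proposition 10(i) gives the matching bound, because $v^{1/q}/L\ge e_1$ and $\lambda e_1\le1$.

If $J\ge2$, then $J<q/p$, which is equivalent to $J/p_J<1/p$. Hence $e_J/e_1\ge n^c$ for small $\varepsilon$. Proposition 10(ii) applies with $j=J$ and $\epsilon=e_1$. ∎

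### D.2. Proof of Theorem 2 (all levels)

If $B>1$ and $z\le L^{-b}$, the upper bound is the second claim of Proposition 8. Otherwise $B\lessapprox1$. Then $\min(1,z)\lessapprox\min(1,\lambda e_1)\le r_n(t)$, and the first claim applies.

Proposition 10(i) gives $\mathcal R_n(t)\gtrsim\min(1,\lambda e_1)/L$. This suffices when $B=1$, since then $r_n(t)=\min(1,z)=\min(1,\lambda e_1)$. When $B>1$, each $\lambda^j\min(e_1,L^{-b}e_j)$ is either below $\lambda e_1\le1$ or covered by Proposition 10(ii). ∎

### D.3. Proof of Theorem 3 (limit distribution)

The first claim follows from (3.1) and Theorem 2. Taking $\log t$ to be a small power of $n$ gives the bound $n^{-c}$.

Now let $s\le1$ and $q<2p$, so that $d=q$ and $J=1$. At $\lambda_*=n^{1/(p(1+\kappa)+q)}$ we have $e_1=\lambda_*^{-1-\kappa}$, $B>1$ and $z\le n^{-c}$. Proposition 8 and (3.1) give $\mathcal R_n^\circ\lesssim\lambda_*^{-\kappa}$.

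For the lower bound, use Lemma 9 with $j=1$, $\delta=\lambda_*^{-1-\kappa}$ and
$$
\zeta=\tau\delta\min\{\lambda_*\sigma^s,\ (2-\lambda_*\sigma^s)_+\}.
$$
Condition 2 holds because $\delta L\lambda_*\to0$. The support of $\zeta$ has volume $O(\lambda_*^{-q})$, so the divergence is $O(\tau^2)$, as in Proposition 10(i). The unperturbed law has $\theta_t=1/2$ for all $t$.

It remains to check (3.1) for the perturbed law. Put $\epsilon=\tau\lambda_*^{-\kappa}/c_0$. Then $0\le\zeta\le\epsilon c_0\sigma^s$, with equality on the right where $\lambda_*\sigma^s\le1$. At any level $\lambda$,
$$
I-I'=\int_{[0,\infty)^m}e^{-c_0\lambda\sigma^s}\big(e^{-(\lambda-u_1)_+\zeta}-1\big)\,dx.
$$
For $\lambda\le\lambda_*$ this gives $I/I'=1+O(\epsilon)$.

For $\lambda>\lambda_*$, replacing $\zeta$ by $\epsilon c_0\sigma^s$ changes the integral by
$$
\lesssim\epsilon\lambda\lambda_*\int\sigma^{2s}e^{-c_0\lambda\sigma^s}dx\lesssim\epsilon\lambda^{-q}\,\lambda_*/\lambda.
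$$
The integral $\int e^{-y\sigma^s}dx$ over the orthant is proportional to $y^{-q}$. Up to a relative error $O(1/\lambda)$, $I'$ equals its value at $y=c_0\lambda$. Since $u_1\le\lambda_*$, we conclude that for all $\lambda>0$,
$$
\big|I/I'-(1+\epsilon)^{-q}\big|\lesssim\epsilon\min(1,\lambda_*/\lambda)\lesssim\tau\lambda^{-\kappa}.
$$
Thus (3.1) holds for small $\tau$, and $|\theta_\infty-1/2|\asymp\epsilon\asymp\lambda_*^{-\kappa}$. ∎

### D.4. Proof of Theorem 4 (central limit theorem)

The assumptions imply $k\ge n^{2\varepsilon}$. The tail of $Z$ is asymptotically equivalent to a continuous function. By Chernoff's bound, with probability tending to one, $y_0$ lies between two deterministic levels whose exceedance probabilities are $\asymp k/n$. By (2.1) and Lemmas 6 and 7, we may condition on a first half for which, in addition,
$$
\|\tilde\alpha-\alpha\|_\infty\le n^{-c},\qquad
\max_l|\epsilon_l|\le n^{o(1)}k^{-1/2},\qquad\text{where }\epsilon_l=\frac{\bar G(e^ly_0)}{\bar G_n(e^ly_0)}-1.
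$$
By (2.1), $y_0^{-\alpha_*-\eta}=n^{o(1)}k/n$. It follows that $\Lambda\asymp L$, that $\sum_l|\ell_l(\Lambda)|=n^{o(1)}$, and that
$$
y_0^{-\beta\alpha_*}\le n^{o(1)}(k/n)^{1/(p-2)}\le k^{-1/2}n^{-c}.
$$

*Bias.* The sum $\sum_l\ell_l(\Lambda)e^{(\Lambda-l)(\alpha-\tilde\alpha)}$ is the interpolating polynomial of $u\mapsto e^{(\Lambda-u)(\alpha-\tilde\alpha)}$, evaluated at $u=\Lambda$. It equals $1+O((Ln^{-c})^{M_n+1})$, and this error is smaller than every power of $n$. Therefore, uniformly in $X$,
$$
\mathbb E[W\mid X]=\mathbb P(Y>t\mid X)\Big\{1+\sum_l\ell_l(\Lambda)\epsilon_l+O(k^{-1/2}n^{-c})\Big\}.
$$
Let $S=\mathbb P(Y>t)$, $\mu=2\theta(1-\theta)$ and $U=(1\{X\in R\}-\theta)W$. The sum in braces is $o(1)$ and does not depend on $X$, so it contributes nothing to $\mathbb EU$. Hence
$$
\mathbb EW\sim S,\qquad|\mathbb EU|\lesssim S\mu k^{-1/2}n^{-c}.\tag{D.1}
$$

*Variance.* Given $X$ and $Z>y_0$, the event $Z\le ey_0$ has probability bounded away from zero. On it only the term $l=0$ contributes to $W$, and $|\ell_0(\Lambda)|\ge1$. Hence
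$$
\mathbb E[W^2\mid X]\gtrsim\frac{\mathbb P(Y>t\mid X)^2}{\mathbb P(Z>y_0\mid X)}.
$$
The Cauchy–Schwarz inequality and (2.1) give, respectively,
$$
\mathbb EU^2\gtrsim S^2\mu^2\,\frac nk,\qquad|W|\le n^{o(1)}S\,\frac nk\,1\{Z>y_0\}.\tag{D.2}
$$

*Limit.* By (D.1) and (D.2),
$$
\frac{\sqrt n\,|\mathbb EU|}{\sqrt{\mathbb EU^2}}\to0,\qquad\frac{\sup|U|}{\sqrt{n\mathbb EU^2}}\le\frac{n^{o(1)}}{\mu\sqrt k}\to0.
$$
Lindeberg's theorem and Chebyshev's inequality yield $\sum U_i/(\sum U_i^2)^{1/2}\xrightarrow{d}\mathcal N(0,1)$.

The same bounds show that $\sum W_i/(nS/2)\to1$ in probability, and that $\sum W_i^2/(\sum W_i)^2\le n^{o(1)}/k$ with probability tending to one. Since $\hat\theta-\theta=\sum U_i/\sum W_i$, we get
$$
(\hat\theta-\theta)^2\sum W_i^2=o_{\mathbb P}\Big(\sum U_i^2\Big).
$$
Thus $\hat\sigma^2=\{1+o_{\mathbb P}(1)\}\sum U_i^2/(\sum W_i)^2$, and both claims follow. ∎

### D.5. Proof of Proposition 5 (covariate-dependent censoring)

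Let $\delta=n^{-2/(2p+q)}L^{-1}$ and $e^{-\beta au_1}=\delta$. Place $K\asymp(\delta L)^{-q}$ disjoint cubes of side $(\delta L)^{1/s}$ in $R_0$. Define $\zeta=\tau\delta\xi\rho$ as in Proposition 10(ii), using the priors for $j=2$.

Given $X=x$, let $\log Y$ and $\log C$ be independent with hazards
$$
a+\zeta(x)1\{u>u_1\}\qquad\text{and}\qquad\eta-\zeta(x)1\{u>u_1\}.
$$
The computation in Lemma 9 with $j=1$ shows that both laws are admissible. The total hazard does not depend on $\xi$, so the likelihood ratio of one observation is $1+\psi^\xi$ with
$$
\psi^\xi=\zeta(X)\,1\{\log Z>u_1\}\Big(\frac\Delta a-\frac{1-\Delta}\eta\Big).
$$
This is linear in $\xi$ and has squared norm $\lesssim\delta^p$. The term $r=1$ in the expansion of $\chi^2$ therefore vanishes. With $N=2n(\delta L)^q$ we have $N\delta^p\to0$, and
$$
K\chi^2\lesssim KN^2\delta^{2p}\lesssim L^qn^2\delta^{2p+q}\to0.
$$
As before, $\lambda-u_1\asymp\lambda$, and now $I\asymp I'\asymp1$. The prior means of $I$ differ by $\asymp(\lambda\delta)^2$. Its prior standard deviations are $\lesssim\lambda\delta(\delta L)^{q/2}=o((\lambda\delta)^2)$, because $q>2$. The minimax risk is therefore $\gtrsim(\lambda\delta)^2\gtrapprox n^{-4/(2p+q)}$. ∎
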